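# The Price of Envelope Updates in Multi-Objective Value Decomposition: Tight Bounds under Idealized Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—MOVDN (Sun et al., INFOCOM 2023) dispatches for-hire vehicles under a configurable trade-off between revenue and sensing. It combines an additive value decomposition with the envelope Bellman operator, but its optimality proof covers only undecomposed tables. We determine how much of this guarantee survives the decomposition in an idealized model of training: agents see the state, regression is exact, and each preference is fitted on its own $\epsilon$-greedy data. For $N\ge2$ agents, $T\ge2$ slots and nonnegative rewards, we compute the exact worst-case factor, as $\epsilon\to0$, by which the best rest point of training falls short on the revenue-only preference. The factor is $1$ with one training preference, $N(N^2-N+1)^{T-2}$ with two, and $N^{\Theta(T^2)}$ with three or more. The lower bound holds for every discount factor and exploration rate in $(0,1)$. We also give a dispatch instance with a single order on which training diverges and the order is never served, provided $\gamma(N-1)(1-\epsilon/2)^N>1$. Finally, every mixer of the agents' output vectors that permits agent-wise maximization under three preferences is affine, whereas a small change to the target restores a near-optimal rest point for small $\epsilon$.**

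***Index Terms*—order dispatch, multi-objective multi-agent reinforcement learning, value decomposition, lower bounds**

## I. Introduction

A fleet of for-hire vehicles earns fares and senses the city at the same time, and platforms weigh these two goals differently. Sun et al. [1] address this with MOVDN, a single model that takes the platform's preference as an input. MOVDN rests on two ideas. *Value decomposition* [2] writes the joint value as a sum over vehicles, so that each vehicle can decide alone. The *envelope operator* [3] lets each preference bootstrap from the best value vector found under any preference.

Each idea is sound by itself. The envelope operator converges to the optimum when joint values are stored in a table [1], [3]. With one objective, on-policy data and little exploration, additive decomposition has a fixed point whose policy is optimal [4]. One would therefore hope to extend the optimality guarantee of [1] from tables to the decomposed model, at least approximately.

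We show exactly how far such an extension can go. The obstacle is that an additive model extrapolates to joint actions it has rarely seen. A single preference ignores these extrapolations, because it ranks them below its greedy action. The envelope operator lets other preferences select them.

This paper makes the following contributions, all within the training model of Section III.

- We find the exact worst-case approximation ratio of the best rest point on the revenue-only preference, as exploration vanishes. The formula covers every number of agents, slots and training preferences (Theorems 1 and 2). With two agents, six slots and three preferences, the ratio is already $1350$.
- We give a one-order dispatch instance on which training diverges under an explicit condition on the discount and exploration rate. This holds for a broad class of step sizes and replay schemes (Theorem 3).
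- We show that a nonlinear mixer of the agents' outputs cannot be substituted without losing agent-wise maximization (Theorem 4). Restricting the envelope to greedy actions removes the loss at the best rest point as exploration vanishes (Theorem 5).

## II. Preliminaries

### A. System Overview

A *game* has $N\ge2$ cooperating agents, finitely many states and actions, and a discount factor $\gamma\in(0,1)$. Its team reward $\mathbf r(s,\mathbf a)\in\mathbb R_{\ge0}^2$ consists of revenue and sensing utility, called GMV and SSU in [1].

In a *$T$-slot game*, each state has a *level*, which is the number of slots remaining. Play starts at level $T$, each transition lowers the level by one, and states of level $0$ have value zero.

A *weight* $\mathbf w$ is a probability vector on the two objectives. Training uses a finite set $\Omega'=\{\mathbf w_0,\mathbf w_1,\dots\}$ of weights, listed by decreasing first coordinate. The revenue-only weight is $(1,0)$.

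### B. Problem Description

For each state and weight, MOVDN outputs a positively weighted sum of per-agent vectors plus a bias. Hence $\mathbf Q(s,\cdot,\mathbf w)$ is *additive*: it has the form $\mathbf a\mapsto\sum_i\mathbf q_i(a_i)$. We call $\mathbf Q(s,\cdot,\mathbf w_l)$ *network $l$* at $s$.

**Definition 1** (Envelope Operator [1], [3]). *Let*
$$K(s)=\{\mathbf Q(s,\mathbf a,\widetilde{\mathbf w}):\ \mathbf a\text{ a joint action},\ \widetilde{\mathbf w}\in\Omega'\}.$$
*Weight $\mathbf w$ selects the vector $\mathbf V(s,\mathbf w)\in K(s)$ with the largest inner product with $\mathbf w$. Ties go to larger revenue, then to larger sensing utility. The target is*
$$\mathcal H\mathbf Q(s,\mathbf a,\mathbf w)=\mathbf r(s,\mathbf a)+\gamma\,\mathbb E_{s'}[\mathbf V(s',\mathbf w)].$$

The scalarized baseline VDN-S of [1] differs only in that each weight selects from its own network.

Theorem 4 of [1] states that iterating $\mathcal H$ on tables from zero drives
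$$d(\mathbf Q,\mathbf Q^*)=\max_{s,\mathbf a,\mathbf w}\big|\mathbf w\cdot(\mathbf Q-\mathbf Q^*)(s,\mathbf a,\mathbf w)\big|$$
to zero, where $\mathbf Q^*$ is the optimal value function. We ask what remains true when every iterate must be additive.

## III. Formulation

We model Algorithm 1 of [1] by fitted Q-iteration, following [4]. The model removes sampling noise, partial observability and limits on network size.

- **Representation**: For each $(s,\mathbf w)$ separately, any additive function is available.
- **Data**: Each weight is trained on its own experience, as in [1]. Given a greedy joint action $\mathbf b$, each agent independently plays $b_i$ with probability $1-\epsilon$ and a uniform action otherwise, where $\epsilon\in(0,1)$. We denote this distribution by $\nu_{\mathbf b}$.
- **Regression**: Given a data distribution $\mu$, the target is replaced by its exact least-squares additive fit, denoted $\Pi_\mu$. The fit acts on each objective separately.

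**Definition 2** (Rest Point). *A pair $(\mathbf Q,\mathbf b)$ is a rest point if, for all $s$ and $\mathbf w\in\Omega'$,*
$$\mathbf b(s,\mathbf w)\in\arg\max_{\mathbf a}\mathbf w\cdot\mathbf Q(s,\mathbf a,\mathbf w),\qquad \mathbf Q(s,\cdot,\mathbf w)=\Pi_{\nu_{\mathbf b(s,\mathbf w)}}\mathcal H\mathbf Q(s,\cdot,\mathbf w).$$

Rest points are where the expected on-policy update vanishes. We write $J_{\mathbf w}$ for the true $\mathbf w$-weighted discounted return of the policy $\mathbf b(\cdot,\mathbf w)$ from the initial state, and $J^*_{\mathbf w}$ for the optimum.

Formula (1) below is known [4, Theorem 1].

**Lemma 1.** *For a product distribution $\nu$ with full support,*
$$\Pi_\nu y(\mathbf a)=\sum_{i=1}^N\mathbb E_\nu[y\mid a_i]-(N-1)\,\mathbb E_\nu[y].\tag{1}$$
*If $y$ takes values in $[c-R,c]$, then*
$$c-NR\le\Pi_\nu y(\mathbf a)\le c+(N-1)R\quad\text{for all }\mathbf a,\tag{2}$$
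$$c-(1+N\epsilon)R\le\Pi_{\nu_{\mathbf b}}y(\mathbf b)\le c+N\epsilon R.\tag{3}$$

*Proof.* The right side of (1) is additive and has the same conditional mean as $y$ given any $a_i$. Its residual is therefore orthogonal to every additive function. This proves (1), and (2) follows. For (3), write the fit as $\mathbb E y+\sum_i(\mathbb E[y\mid b_i]-\mathbb Ey)$. Each summand is at most $\epsilon R$ in absolute value. □

## IV. Main Results

### A. Overview

On nearly greedy data, (1) values a distant joint action by adding up $N$ single-agent effects. A weight that cares more about sensing can select such a vector and thereby multiply an *understatement* of revenue by $N$. This can be repeated in successive slots along the list of weights. When the list ends, one slot suffices to hand the understatement back to $\mathbf w_1$.

The revenue-only weight never selects these vectors, so the understatement grows without affecting its values. The coefficient $-(N-1)$ in (1) can then turn the understatement into an overstatement in a single slot. A fresh understatement can be converted in every slot, and the resulting losses multiply. The longer proofs are in the appendix.

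### B. Approximation Ratio Analysis

For $N,T,L\ge2$, define
$$\Phi(N,T,L)=\prod_{k=0}^{T-2}\Big(1+(N-1)N^{h_k}\Big),\qquad h_0=0,\quad h_k=k-\Big\lfloor\frac{k-1}{L-1}\Big\rfloor\ \ (k\ge1).$$
Let $\Phi(N,T,\infty)$ be the same product with $h_k=k$. It equals $\Phi(N,T,L)$ whenever $L\ge T-1$.

**Theorem 1.** *Let $\epsilon<1/(2N)$ and $|\Omega'|=L\ge2$. Every $T$-slot game has a rest point such that*
$$J_{\mathbf w}\ge\frac{(1-2N\epsilon)^{T^2}}{\Phi(N,T,\infty)}\,J^*_{\mathbf w}\qquad\text{for all }\mathbf w\in\Omega'.$$
*If $(1,0)\in\Omega'$, then for this weight the denominator can be replaced by $\Phi(N,T,L)$.*

Our main result is that this guarantee cannot be improved.

**Theorem 2.** *Let $N,T,L\ge2$, $\gamma,\epsilon\in(0,1)$ and $\delta>0$. There are a set $\Omega'$ of $L$ weights containing $\mathbf w_0=(1,0)$ and a $T$-slot game in which every rest point satisfies*
$$J^*_{\mathbf w_0}/J_{\mathbf w_0}\ \ge\ \Phi(N,T,L)-\delta.$$
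*If $L\le3$ or $L\ge T-1$, then $\Omega'$ may be any prescribed finite set that contains $(1,0)$ and has at least $L$ elements.*

Thus, as $\epsilon\to0$, the worst-case ratio of the best rest point on the revenue-only weight, over all games and all sets of $L$ weights, is exactly $\Phi(N,T,L)$. Table I lists its values. The first row follows from Theorem 5 below.

TABLE I: Worst-case revenue ratio of the best rest point as $\epsilon\to0$.

| Training weights | Ratio |
|---|---|
| $L=1$, or VDN-S | $1$ |
| $L=2$ | $N(N^2-N+1)^{T-2}$ |
| $L\ge3$ | $N^{\frac{L-2}{L-1}\cdot\frac{T^2}{2}+O(T)}$ |
| $L\ge\max\{2,T-1\}$ | $\prod_{k=0}^{T-2}\big(1+(N-1)N^k\big)$ |

A platform that cares only about revenue can therefore lose a super-exponential factor because its model was also trained for two other preferences.

### C. Convergence Analysis

The games in Theorem 2 are designed adversarially. We next show that the same mechanism appears in a very plain dispatch problem, and that small steps and replay do not suppress it. As in the convergence analysis of [1], we iterate on a discounted game without a final slot.

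**Definition 3** (One-Order Instance). *There are $N$ vehicles in a grid whose sensing utility $f\ge0$ is strictly increasing in the number of vehicles present. One order of price $p>0$ waits until it is served. In each slot, every vehicle accepts or declines it. If any accept, one of them serves it by a one-slot round trip through grids of sensing weight zero.*

The reward is $(0,f(N))$ in every slot, plus $\boldsymbol\Delta=(p,\,f(N-1)-f(N))$ in the slot of service. Let $\Omega_+$ and $\Omega_-$ be the weights in $\Omega'$ with $\mathbf w\cdot\boldsymbol\Delta>0$ and $\mathbf w\cdot\boldsymbol\Delta<0$, respectively. Serving at once is optimal on $\Omega_+$, and never serving is optimal on $\Omega_-$.

**Definition 4** (Run). *A run starts from $\mathbf Q_0=\mathbf 0$ and sets*
$$\mathbf Q_{k+1}=(1-\eta_k)\mathbf Q_k+\eta_k\Pi_{\mu_k}\mathcal H\mathbf Q_k,$$
*where $\eta_k\in(0,1]$ and $\sum_k\eta_k=\infty$. For each state and weight, $\mu_k$ is a mixture of the $\epsilon$-greedy distributions of rounds $0,\dots,k$, in which the share of any fixed round tends to zero. Vehicles break ties in favor of accepting.*

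This covers fresh data, sliding-window buffers and buffers that keep everything.

**Theorem 3.** *Consider the one-order instance with $\Omega_+$ and $\Omega_-$ nonempty.*

*(i) If $\gamma(N-1)(1-\epsilon/2)^N>1$, then every run has $d(\mathbf Q_k,\mathbf Q^*)\to\infty$. For all large $k$, the greedy policy of every weight in $\Omega_+$ never serves the order.*

*(ii) If $\gamma\big(1+(N-1)(\epsilon/2)^N\big)<1$, then every run with the VDN-S target has an optimal greedy policy for every weight and every $k\ge1$.*

For ten vehicles and $\epsilon=0.1$, both conditions hold for all $\gamma\in[0.19,0.999]$. The vehicles come to believe that the single fare can be collected several times in the next slot, so they keep waiting.

### D. Mixing Network Analysis

With one objective, the usual remedy for a poor additive fit is a nonlinear monotone mixer [5]. This remedy is not available here.

Fix the state and the input weight, and let $M:(\mathbb R^2)^N\to\mathbb R^2$ be any map of the agents' output vectors. We say that $M$ is *locally maximizable under $\mathbf w$* if the following holds for all two-action tables $\mathbf q_i(\cdot)$: every profile of maximizers of the functions $\mathbf w\cdot\mathbf q_i(a_i)$ also maximizes $\mathbf w\cdot M(\mathbf q_1(a_1),\dots,\mathbf q_N(a_N))$. The implementation of the envelope step in [1] uses this property for every training weight.

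**Theorem 4.** *If $M$ is locally maximizable under three distinct weights, then $M(\mathbf q_1,\dots,\mathbf q_N)=\sum_i\lambda_i\mathbf q_i+\mathbf c$ for some scalars $\lambda_i\ge0$ and some $\mathbf c\in\mathbb R^2$.*

*Proof.* Subtract a constant so that $M(\mathbf 0)=\mathbf 0$. Name the weights $\mathbf u_1,\mathbf u_2,\mathbf u_3$ so that $\mathbf u_3=t\mathbf u_1+(1-t)\mathbf u_2$ with $0<t<1$.

If $\mathbf u_j\cdot\mathbf q_i\ge\mathbf u_j\cdot\mathbf q_i'$ for all $i$, then the hypothesis gives $\mathbf u_j\cdot M(\mathbf q)\ge\mathbf u_j\cdot M(\mathbf q')$. Hence $\mathbf u_j\cdot M(\mathbf q)=F_j\big((\mathbf u_j\cdot\mathbf q_i)_i\big)$ for a nondecreasing $F_j:\mathbb R^N\to\mathbb R$. Since $\mathbf u_1$ and $\mathbf u_2$ are linearly independent,
$$F_3(tx+(1-t)y)=tF_1(x)+(1-t)F_2(y)\qquad\text{for all }x,y\in\mathbb R^N.$$
Setting $y=0$ and then $x=0$ shows that the right side equals $F_3(tx)+F_3((1-t)y)$. So $F_3$ solves Cauchy's equation and is monotone, which forces $F_3(x)=\sum_i\lambda_ix_i$ with $\lambda_i\ge0$. It follows that $F_1=F_2=F_3$, and this determines $M$. □

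No mixer of this kind can therefore represent more than MOVDN's mixer already does.

### E. An Anchored Envelope

The target, by contrast, can be repaired. The *anchored envelope* replaces $K(s)$ in Definition 1 by
$$\{\mathbf Q(s,\mathbf b(s,\widetilde{\mathbf w}),\widetilde{\mathbf w}):\widetilde{\mathbf w}\in\Omega'\}.$$
Weights still share vectors, but each network is queried only at its own greedy action.

**Theorem 5.** *Let $N\epsilon T\le1/8$. With the anchored envelope, every $T$-slot game has a rest point with $J_{\mathbf w}\ge(1-6N\epsilon T)J^*_{\mathbf w}$ for all $\mathbf w\in\Omega'$. The same holds for VDN-S.*

## V. Discussion of Scope

Our results are worst-case statements about the model of Section III. They contradict neither the tabular theorems nor the experiments of [1]. A neural network shares parameters across weights, which our model does not capture, and the simulator of [1] cancels orders after three slots.

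The games in Theorem 2 are general two-objective games with payoffs on widely different scales. We do not claim that they arise from a road network, and we prove tightness only for the revenue-only weight. Theorems 1 and 5 assert that a rest point with the stated quality exists. They do not assert that training reaches it.

## VI. Related Work

The closest work is that of Wang et al. [4], whose fitted-iteration model and formula (1) we use. For one objective, they show that additive decomposition can diverge on uniform off-policy data, and that on-policy data restores an optimal fixed point. We show that this remedy fails under the envelope operator, and we compute by how much. Other work studies suboptimal stable points of single-objective factorization [6] and the instability of nonlinear mixers in offline training [7]. Our lower bound applies to every rest point and persists as exploration vanishes.

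Zhao and Li [8] show that letting each agent recombine a library of policies independently can be worse than every policy in the library, while synchronized recombination is safe. Their library is fixed, whereas the losses we study accumulate during training, even though all agents query the same weight. The anchored envelope applies their synchronized rule inside the target. It also follows the principle of bootstrapping only from well-supported actions [9]. Our contribution there is the guarantee.

Envelope updates are due to Yang et al. [3]. Their tabular sample complexity was bounded in [10] and [1], and the dependence on the number of objectives was recently determined up to logarithms [11]. These bounds do not involve an additive fit.

The proof of Theorem 4 adapts the classical functional-equation argument for linear opinion pools [12], [13]. The theorem does not cover mixers that also read the joint action, such as QPLEX [14].

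## VII. Conclusion

We have determined the price of combining envelope updates with additive value decomposition under idealized on-policy training. As exploration vanishes, the worst-case revenue ratio of the best rest point is exactly $\Phi(N,T,L)$, which is super-exponential in the horizon from three preferences on. The same mechanism can make training diverge on a single waiting order. Agent-wise maximization rules out a nonlinear mixer of the agents' outputs, while anchoring the envelope restores a near-optimal rest point for small exploration.

## Appendix

## VIII. Proof of Theorem 1

**The rest point.** We construct it by increasing level. At $(s,\mathbf w)$ the target is already determined. Put $y=\mathbf w\cdot\mathcal H\mathbf Q(s,\cdot,\mathbf w)$, choose $\mathbf b$ to maximize $\mathbb E_{\nu_{\mathbf b}}[y]$, and fit the target under $\nu_{\mathbf b}$.

As a function of $b_i$, this mean is $(1-\epsilon)\mathbb E[y\mid b_i]$ plus a constant. So $b_i$ maximizes $\mathbb E[y\mid a_i]$, and $\mathbf b$ is greedy by (1).

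Fix $\mathbf w$ and let $\vartheta=1-2N\epsilon$. Write $U(s)=\mathbf w\cdot\mathbf V(s,\mathbf w)$, so that $y=\mathbf w\cdot\mathbf r+\gamma\mathbb E[U(s')]$, and let $\bar y(s)=\max_{\mathbf a}y(\mathbf a)$.

Inductively $U(s')\ge0$, hence $y\ge0$. Each $\nu_{\mathbf a}$ puts mass at least $1-N\epsilon$ on $\mathbf a$, so $\mathbb E_{\nu_{\mathbf b}}[y]\ge(1-N\epsilon)\bar y(s)$. This mean is at most the maximum of the fit, and also at most $y(\mathbf b)+N\epsilon\bar y(s)$. Therefore
$$U(s)\ge\vartheta\bar y(s)\ge0,\qquad y(\mathbf b)\ge\vartheta\bar y(s).\tag{4}$$

**From overstatement to policy loss.** Suppose that $U\le C_k\bar y$ on level $k$, with $C_k\ge1$. Induction on $k$ using (4) gives two facts at each state of level $k$. First, $\bar y$ is at least $\vartheta^{k-1}$ times the optimal value. Second, the greedy policy earns at least $\vartheta^k\bar y/(C_1\cdots C_{k-1})$. Hence
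$$J_{\mathbf w}\ge\frac{\vartheta^{2T-1}}{C_1\cdots C_{T-1}}\,J^*_{\mathbf w}.\tag{5}$$

**Bounding understatement.** Let $\rho_j(k)$ be the least $\rho\ge1$ such that $\mathbf w\cdot\mathbf V(s,\mathbf w_j)\ge(1-\rho)U(s)$ on level $k$. Let $\rho(k)=\max_j\rho_j(k)$, so that $\rho(0)=1$.

Rewards are nonnegative, and $\mathbf w\cdot\mathbf V(s',\mathbf w_l)\le U(s')$. So on level $k$,
$$(1-\rho_l(k-1))\,\bar y(s)\le\mathbf w\cdot\mathcal H\mathbf Q(s,\mathbf a,\mathbf w_l)\le\bar y(s).\tag{6}$$
By (2), we may take $C_k=1+(N-1)\rho(k-1)$. Also by (2), every vector $\mathbf v$ of network $l$ has $\mathbf w\cdot\mathbf v\ge(1-N\rho_l(k-1))\bar y(s)$.

For $c\ge1$, (4) gives $(1-c)\bar y\ge(1-c/\vartheta)U$. Thus $\rho(k)\le N\rho(k-1)/\vartheta$, and in particular $\rho(k)\le\vartheta^{-2k}N^k$.

**The revenue-only weight.** Now let $\mathbf w=\mathbf w_0=(1,0)$, so that $\rho_0(k)=1$. Let $j\ge1$, and suppose $\mathbf v=\mathbf V(s,\mathbf w_j)$ comes from a network $l\ge j$. If $\mathbf g$ is that network's vector at its greedy action, then
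$$\mathbf w_j\cdot(\mathbf v-\mathbf g)\ge0\ge\mathbf w_l\cdot(\mathbf v-\mathbf g).$$
For $l>j$, this forces $\mathbf v$ to have at least the revenue of $\mathbf g$. For $l=j$, the tie rule forces the same. So the lower bound (3) applies to $\mathbf v$ in place of (2). Since $1+N\epsilon\le1/\vartheta$,
$$\rho_j(k)\le\vartheta^{-2}\max\Big\{N\max_{l<j}\rho_l(k-1),\ \rho(k-1)\Big\}.\tag{7}$$

For $k\ge1$, let $i_k=1+((k-1)\bmod(L-1))$. We claim that $\vartheta^{2k}\rho_j(k)$ is at most $N^{h_k}$ for all $j$, and at most $N^{h_k-1}$ for $j<i_k$. This is clear for $k=1$ and for $j=0$. For $k\ge2$ and $j\ge1$, it follows from (7) in two cases.

- If $i_k\ge2$, then $h_k=h_{k-1}+1$. Moreover, $l<j<i_k$ implies $l<i_{k-1}$.
- If $i_k=1$, then $h_k=h_{k-1}$. Every $l<j$ satisfies $l<L-1=i_{k-1}$.

Hence $\rho(k)\le\vartheta^{-2k}N^{h_k}$.

Substitute either bound on $\rho$ into (5). The total exponent of $\vartheta$ is $2T-1+(T-1)(T-2)\le T^2$, which proves the theorem. □

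## IX. Proof of Theorem 2

**Conventions.** The outcome $\mathrm{stop}(\mathbf c)$ ends all choices and pays $\mathbf c$ in the last slot. There are no other rewards. All values on a level then share one power of $\gamma$, which we omit.

Applying a map $\mathbf c\mapsto q\mathbf c+(0,c')$ with $q>0$ to all payoffs applies the same map to every rest point. We may therefore use negative sensing payoffs and shift them at the end.

The game depends on an integer $A$. All asymptotics are for $A\to\infty$ with $N,T,L,\epsilon$ fixed. We build the game by increasing level. At each level $\mathbf Q$ will be the same at all rest points, so later payoffs may be defined in terms of it.

For $j\ge1$, write $\mathbf w_j\propto(\beta_j,1)$, where $\beta_1>\beta_2>\dots\ge0$. If $L\le3$ or $L\ge T-1$, use the prescribed weights. Otherwise take $\beta_{L-1}=0$ and $\beta_j=1+(L-2-j)/A$ for $1\le j\le L-2$.

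The *shortfall* of $\mathbf v=(v_1,v_2)$ is $x(\mathbf v)=1-v_1$. Weight $\mathbf w_0$ prefers a smaller shortfall. For $j\ge1$, weight $\mathbf w_j$ ranks vectors by $\sigma_j(\mathbf v)=v_2-\beta_jx(\mathbf v)$. We have
$$\sigma_j(\mathbf v)=\sigma_i(\mathbf v)+(\beta_i-\beta_j)\,x(\mathbf v),\tag{8}$$
so $x(\mathbf V(s,\mathbf w_j))$ is nondecreasing in $j$.

**Gates.** In the state $\mathrm{Gate}(X,Y)$, each agent has one accepting action and $A$ equivalent declining actions. The outcome is $X$ if all decline and $Y$ otherwise. Let $\mathbf X_l$ and $\mathbf Y_l$ be the targets of weight $\mathbf w_l$ for these two outcomes.

**Lemma 2.** *If $\mathbf w_l\cdot\mathbf X_l\ne\mathbf w_l\cdot\mathbf Y_l$, then network $l$ at the gate is uniquely determined. Its vectors have the form $\mathbf X_l+\xi(\mathbf Y_l-\mathbf X_l)$ with $0<\xi\le N$. If $\mathbf w_l$ prefers $X$, the largest $\xi$ is $N-o(1)$. If it prefers $Y$, every $\xi$ is at most $\xi_0=1+(N-1)\epsilon^N<N$.*

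*Proof.* Let $Z$ indicate that all agents decline, so that $\xi=1-\Pi Z$. By (1), under any product distribution with full support, $\Pi Z$ strictly decreases when an agent switches to accepting. So at a rest point all greedy actions decline if $X$ is preferred, and all accept otherwise.

Each agent then declines with probability $u=1-\epsilon/(A+1)$ in the first case, and with a common probability $u<\epsilon$ in the second. When $n$ agents accept, (1) gives
$$\Pi Z=(N-n)u^{N-1}-(N-1)u^N.\tag{9}$$
At $n=0$, this is the probability that at most one agent accepts, which is below $1$. At $n=N$, it is $-(N-1)u^N$. □

**Building an understatement.** Let $i_k$ be as in Section VIII, and let $D_0=\mathrm{stop}(0,0)$, which has shortfall $1$.

**Lemma 3.** *For $1\le k\le T-2$, there is a state $D_k$ of level $k$ such that:*

*(a) every $\mathbf v\in K(D_k)$ has $0<x(\mathbf v)\le N^{h_k}$;*

*(b) $x(\mathbf V(D_k,\mathbf w_j))=N^{h_k}-o(1)$ for all $j\ge i_k$;*

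*(c) if $i_k\ge2$, then $\mathbf V(D_k,\mathbf w_{i_k})$ maximizes $\sigma_{i_k-1}$ over $K(D_k)$ up to $o(1)$.*

*Proof.* By monotonicity, it suffices to check (b) for $j=i_k$.

*Start.* Let $D_1=\mathrm{Gate}(\mathrm{stop}(1,-\beta_1-1),D_0)$. Every vector has shortfall $\xi$, and each $\sigma_j$ increases with $\xi$. Weight $\mathbf w_0$ prefers the first outcome, so its network reaches $\xi=N-o(1)$. This gives (a) and (b).

For $k\ge2$, put $S=N^{h_{k-1}}$ and $\mathbf u_l=\mathbf V(D_{k-1},\mathbf w_l)$. In the next two steps, $\tau>0$ is a margin that we may take arbitrarily small. We choose it to avoid the finitely many values that make some $\mathbf w_l$ with $l\ge1$ indifferent at the new gate. Weight $\mathbf w_0$ is never indifferent, because of (a).

*Amplification ($i_k\ge2$).* Let $i=i_{k-1}=i_k-1$, take $\tau=o(\beta_i-\beta_{i+1})$, and set
$$\mathbf c=(1,\ \sigma_i(\mathbf u_i)+\tau),\qquad D_k=\mathrm{Gate}(\mathrm{stop}(\mathbf c),D_{k-1}).$$
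Every vector in $K(D_k)$ has the form $\mathbf c+\xi(\mathbf u_l-\mathbf c)$. Its shortfall is $\xi x(\mathbf u_l)\in(0,NS]$, which gives (a). Its $\sigma_i$-score is at most $\sigma_i(\mathbf c)$.

Weight $\mathbf w_i$ prefers to stop. Its network therefore contains a vector $\mathbf v$ with $x(\mathbf v)=NS-o(1)$ and $\sigma_i(\mathbf v)\ge\sigma_i(\mathbf c)-N\tau$.

Let $\mathbf z=\mathbf V(D_k,\mathbf w_{i+1})$. From $\sigma_{i+1}(\mathbf z)\ge\sigma_{i+1}(\mathbf v)$ and (8),
$$(\beta_i-\beta_{i+1})\big(x(\mathbf z)-x(\mathbf v)\big)\ \ge\ \sigma_i(\mathbf v)-\sigma_i(\mathbf z)\ \ge\ -N\tau.$$
Comparing the outer terms gives (b). By (a), the left side is at most $o(1)$. So $\sigma_i(\mathbf z)\ge\sigma_i(\mathbf c)-o(1)$, which gives (c).

*Return ($i_k=1$).* This case needs $L\le k\le T-2$, so it does not occur when $L\ge T-1$. If $L=2$, let $D_k$ lead directly to $D_{k-1}$.

Otherwise let $j=L-1=i_{k-1}\ge2$. We have $\beta_1-\beta_{j-1}=o(1)$, trivially for $L=3$ and by our choice of weights for larger $L$. So (a), (c) and (8) give
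$$g:=\sigma_1(\mathbf u_1)-\sigma_1(\mathbf u_j)=o(1).$$
Put $t=\sqrt g+1/A$ and $\mathbf c=(1,\ \sigma_j(\mathbf u_j)-\tau)$. Let $Y$ be the random outcome that is $\mathrm{stop}(\mathbf c)$ with probability $t$ and $D_{k-1}$ otherwise. Set $D_k=\mathrm{Gate}(D_{k-1},Y)$.

The vectors of network $l$ have the form $\mathbf u_l+\xi t(\mathbf c-\mathbf u_l)$, with shortfall $(1-\xi t)x(\mathbf u_l)$. Since $t=o(1)$, (a) holds.

Weight $\mathbf w_j$ prefers the first outcome. For $1\le l<j$, we have $\sigma_l(\mathbf u_l)<\sigma_j(\mathbf u_l)\le\sigma_j(\mathbf u_j)$. So for small $\tau$ all these weights prefer $Y$, as does $\mathbf w_0$.

The quantity
$$\Gamma=\sigma_1(\mathbf c)-\sigma_1(\mathbf u_j)=(\beta_1-\beta_j)x(\mathbf u_j)-\tau$$
is positive and bounded away from zero. By Lemma 2, every vector of a network $l<j$ has $\sigma_1$-score at most $\sigma_1(\mathbf u_j)+g+\xi_0t\Gamma$. Network $j$ contains a vector with score $\sigma_1(\mathbf u_j)+(N-o(1))t\Gamma$. This is larger for large $A$, because $g=o(t)$ and $\xi_0<N$.

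Hence $\mathbf w_1$ selects from a network $l\ge j$. The selected vector has shortfall at least $(1-Nt)x(\mathbf u_l)=S-o(1)$, which gives (b). □

**Converting it in every slot.** Let $E_0=\mathrm{stop}(1,0)$ and $U_0=1$. For $k\ge1$, let $q_k=(1-1/A)U_{k-1}$, and let $U_k$ be the largest revenue coordinate in $K(E_k)$.

For $1\le k\le T-1$, the state $E_k$ is a gate in which agent 1 has one extra action, *postpone*. Its outcomes are as follows.

- If agent 1 postpones, the outcome is $E_{k-1}$.
- If all agents decline, the outcome is a copy of $D_{k-1}$ whose payoffs are multiplied by $q_k$ and shifted by $(0,c')$.
- Otherwise, the outcome is $\mathrm{stop}(q_k,c'')$.

Choose $c''$ and then $c'$ so large that every $\mathbf w_j$ with $j\ge1$ ranks the second outcome strictly first and the third strictly second. By (1), all greedy actions of these weights decline.

For $\mathbf w_0$, the three targets have revenue $U_{k-1}$, less than $q_k$, and $q_k$, respectively. So agent 1's greedy action is to postpone, and the other agents accept. All networks at $E_k$ are thus determined.

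Consider network $L-1$ at the joint action where all agents accept. All revenue coordinates are $O(1)$, by (2) and induction on the level. Each agent declines with probability $1-o(1)$. So (1) and Lemma 3(b) give
$$U_k\ \ge\ Nq_k-(N-1)q_k\big(1-N^{h_{k-1}}\big)-o(1)\ =\ \big(1+(N-1)N^{h_{k-1}}\big)U_{k-1}-o(1).$$
Hence $U_{T-1}\ge\Phi(N,T,L)-o(1)$.

In the initial state $E_T$, agent 1 alone chooses between postponing to $E_{T-1}$ and $\mathrm{stop}(q_T,0)$. The fit is exact there, and $\mathbf w_0$ again postpones. Its policy therefore postpones in every slot and earns revenue $1$. Stopping at once earns $q_T\ge\Phi(N,T,L)-o(1)$. Taking $A$ large proves the theorem. □

## X. Proof of Theorem 3

**Reduction to one dimension.** After service, $\mathbf Q_k$ equals a bounded vector $\mathbf c_k$ that does not depend on the weight. We claim that before service
$$\mathbf Q_k=\mathbf c_k+z_k(n,\mathbf w)\boldsymbol\Delta,$$
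where $z_k$ is affine in the number $n$ of accepting vehicles.

Suppose this holds up to round $k$. Then all vehicles share a greedy action in each of these rounds. So $\mu_k$ is a mixture of the all-decline and all-accept $\epsilon$-greedy distributions.

By symmetry, the additive fit of $Z=\mathbf 1\{n=0\}$ under $\mu_k$ is its regression line $\widehat Z(n)$ on $n$. Since $\mathrm{Cov}(Z,n)=-\mathbb E[Z]\,\mathbb E[n]<0$, we have $\widehat Z(0)>0$ and $\widehat Z(0)>\widehat Z(N)$. By compactness, the latter gap is bounded away from zero over all mixtures.

Let $z_k^+$ and $z_k^-$ be the maximum and minimum of $z_k$ over all $n$ and all weights. The update moves $z_k(\cdot,\mathbf w)$ a fraction $\eta_k$ of the way toward
$$1+(\gamma z-1)\widehat Z(\cdot),\tag{10}$$
where $z$ is the coefficient that $\mathbf w$ selects. This proves the claim. The selected coefficient is $z_k^+$ on $\Omega_+$ and $z_k^-$ on $\Omega_-$.

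Because $\sum_k\eta_k=\infty$, the lower limit of any quantity updated in this way is at least the lower limit of its targets.

**Part (i).** Let $\kappa=(N-1)(1-\epsilon/2)^N$, and fix $\mathbf w^-\in\Omega_-$ and $\mathbf w^+\in\Omega_+$.

By (10) and induction, $z_k^-\le z_k(0,\mathbf w^-)\le1$. So the target of $\mathbf w^-$ is strictly increasing in $n$, and $\mathbf w^-$ declines in every round $k\ge1$. Its data converge to the all-decline distribution, so its $\widehat Z(N)$ tends to $-\kappa$ by (9). Hence $\liminf z_k(N,\mathbf w^-)\ge1+(1-\gamma)\kappa$, and
$$\liminf_k\,(\gamma z_k^+-1)\ge(1-\gamma)(\gamma\kappa-1)>0.$$

By (10), $z_k(0,\mathbf w^+)-z_k(N,\mathbf w^+)$ is then positive for all large $k$. So $\mathbf w^+$ eventually always declines, and its $\widehat Z(N)$ also tends to $-\kappa$.

Choose $\kappa'\in(1/\gamma,\kappa)$ and put $W_k=z_k(N,\mathbf w^-)-z_k(N,\mathbf w^+)$. For large $k$, the target of $W_k$ is at least
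$$\kappa'(1-\gamma z_k^-)+\kappa'(\gamma z_k^+-1)=\gamma\kappa'(z_k^+-z_k^-).$$
Also $z_k^+-z_k^-\ge\max\{W_k,\,1/\gamma-1\}$ for large $k$. Therefore
$$W_{k+1}-W_k\ge\eta_k(\gamma\kappa'-1)(1/\gamma-1),$$
and $W_k\to\infty$. Since $\mathbf w^\pm\cdot\boldsymbol\Delta\ne0$, it follows that $d(\mathbf Q_k,\mathbf Q^*)\to\infty$.

**Part (ii).** The argument that $\mathbf w^-$ declines from round $1$ on is unchanged.

Let $\kappa_0=(N-1)(\epsilon/2)^N$. Suppose $\mathbf w^+$ has accepted in all rounds up to $k$ and $0\le z_k(N,\mathbf w^+)\le1+\kappa_0$. Both statements hold at $k=0$.

Then $\mathbf w^+$ selects $z=z_k(N,\mathbf w^+)$, and $0<1-\gamma z\le1$ by the hypothesis on $\gamma$. So (10) is strictly increasing in $n$, and by (9) its value at $N$ lies in $[1,1+\kappa_0]$. Both statements therefore hold in round $k+1$.

For weights orthogonal to $\boldsymbol\Delta$, every policy is optimal. □

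## XI. Proof of Theorem 5

Construct the rest point as in Section VIII. Inequalities (4), (5) and (6) remain valid. Every selected vector is now a network's value at its own greedy action, so (3) applies throughout in place of (2).

This gives $\rho(k)\le\vartheta^{-2k}\le2$, because $\vartheta^{2T}\ge1-4N\epsilon T\ge1/2$. We may therefore take $C_k=1+2N\epsilon\le1/\vartheta$. By (5),
$$J_{\mathbf w}\ge\vartheta^{3T}J^*_{\mathbf w}\ge(1-6N\epsilon T)J^*_{\mathbf w}.$$
The scalarized values of VDN-S are obtained by applying this construction to each weight alone. □
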